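# Attainable Error Exponents for Fixed-Budget Best Arm Identification in Two-Armed Gaussian Bandits with Unknown Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget best arm identification with two Gaussian arms whose variances are unknown. Kato (2023) gives a strategy that is optimal as the gap between the means tends to zero. We treat all gaps simultaneously. For every target error exponent that is a function of the absolute gap and the two variances, we give a necessary and sufficient condition for some strategy to attain it. Whenever the condition holds, the target is attained by an explicit strategy that does not know the budget, allocates by sample variances alone, and recommends the larger sample average. This yields the exact minimax rate against every such benchmark and a characterization of the admissible exponents. In particular, clipped Neyman allocation is admissible among all strategies. We also show that the restriction to the absolute gap cannot be dropped. Without it, knowing the budget can be worth a factor of two, and the standard change-of-measure bound can be loose by a factor of two. Both constants are sharp.

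## 1 Introduction

This study asks which rates of decay of the misidentification probability are possible in *fixed-budget best arm identification (BAI)* when the variances must be learned during the experiment.

There are two arms, and arm $a\in\{1,2\}$ gives rewards from $\mathcal N(\mu_a,\sigma_a^2)$. The variances lie in a known interval $I$ that is closed in $(0,\infty)$. The main cases are a compact interval and $I=(0,\infty)$. The model is
$$
\mathcal P=\big\{P=(\mathcal N(\mu_1,\sigma_1^2),\mathcal N(\mu_2,\sigma_2^2)):\ \mu_1\ne\mu_2,\ \sigma_1^2,\sigma_2^2\in I\big\}.
$$
We write $\Delta=\mu_1-\mu_2$ for the gap and $a^\star(P)$ for the arm with the larger mean.

Given a budget $T$, a *strategy* draws arms $A_1,\dots,A_T$ adaptively and recommends an arm $\widehat a_T$. It may randomize and may depend on $T$. It is *anytime* if its sampling rule does not depend on $T$. It is *consistent* if $\mathbb P_P(\widehat a_T\ne a^\star(P))\to0$ for every $P\in\mathcal P$. Its error exponent is
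$$
r(P)=\liminf_{T\to\infty}-\frac1T\log\mathbb P_P\big(\widehat a_T\ne a^\star(P)\big).
$$

A *target* is a function $E:\mathcal P\to[0,\infty)$. A consistent strategy *attains* $E$ if $r(P)\ge E(P)$ for all $P$. A target is *shift-invariant* if it depends only on $(\Delta,\sigma_1,\sigma_2)$, and *invariant* if it depends only on $(|\Delta|,\sigma_1,\sigma_2)$. We assume no continuity of targets and no invariance of strategies.

**Background.** Kaufmann et al. (2016) show that every consistent strategy satisfies
$$
r(P)\le\Gamma^*(P):=\frac{\Delta^2}{2(\sigma_1+\sigma_2)^2},
$$
and that the Neyman allocation gives equality when the variances are known. Kato (2023) estimates the variances and obtains $\Gamma^*(P)-o(\Delta^2)$ as $\Delta\to0$ for compact $I$. At a fixed gap, the probability of misestimating a variance is itself exponential in $T$ and cannot be neglected. That case is left open there.

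For general targets, Komiyama et al. (2022) derive a change-of-measure bound, called the one-shot bound, and ask whether it is achievable. They characterize the exact minimax rate as a limit of games with a growing number of stages. Komiyama et al. (2025) show that half of the one-shot bound is achievable, up to an arbitrarily small loss.

**Our approach and contribution.** We determine all attainable invariant targets. This class contains the usual benchmarks: $\Gamma^*$, the exponent of any fixed allocation, and the inverse fixed-confidence complexity. Our results are as follows.

1. An invariant target is attainable if and only if a one-dimensional feasibility problem has a solution for every pair of variances. This gives an exact formula for every invariant minimax problem (Theorem 4.2).
2. Every attainable invariant target is attained by an explicit anytime strategy whose allocation never uses the observed gap. Its error bound holds at every $T$ (Theorem 4.1).
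3. We characterize the invariant exponents that no strategy can improve (Theorem 4.3). Clipped Neyman allocation has such an exponent (Corollary 4.4).
4. If the variances are unrestricted and $|\Delta|\le S(\sigma_1+\sigma_2)$, the best guaranteed fraction of $\Gamma^*$ is $1-(1+o(1))S^2/(2\log(1/S))$ as $S\to0$ (Corollary 4.5).
5. For targets that depend on the sign of $\Delta$, anytime strategies can lose a factor of two against strategies that know $T$, and the latter can lose a factor of two against the one-shot bound (Theorem 6.3). The constant $1/2$ of Komiyama et al. (2025) is also optimal for many arms with unit variances (Proposition 6.4).

**Organization.** Section 2 gives the lower bound, and Section 3 defines the strategy. Section 4 states the upper bound and derives the optimality results. Section 5 proves the upper bound. Section 6 examines targets that are not invariant, and Section 7 reviews related work.

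**Notation.** Let $N_a$ be the number of draws of arm $a$ in $T$ rounds. Let $\kappa(u)=(u-1-\log u)/2$, so that
$$
\mathrm{KL}\big(\mathcal N(x,v)\,\|\,\mathcal N(\mu,\sigma^2)\big)=\kappa(v/\sigma^2)+\frac{(x-\mu)^2}{2\sigma^2}.
$$
For $n_1,n_2\ge0$, let
$$
\Gamma_P(n_1,n_2)=\min_{x\in\mathbb R}\sum_{a}n_a\frac{(x-\mu_a)^2}{2\sigma_a^2}=\frac{\Delta^2}{2(\sigma_1^2/n_1+\sigma_2^2/n_2)},
$$
which is zero if $n_1n_2=0$. As a minimum of nonnegative linear functions, $\Gamma_P$ is nondecreasing, concave, positively homogeneous and superadditive.

## 2 Lower Bound of Probability of Misidentification

For $w\in[0,1]$, $x\in\mathbb R$ and $v=(v_1,v_2)\in I^2$, define
$$
D_P(w,x,v)=w\,\mathrm{KL}\big(\mathcal N(x,v_1)\|P_1\big)+(1-w)\,\mathrm{KL}\big(\mathcal N(x,v_2)\|P_2\big),
$$
$$
F_P(w,v)=\min_xD_P(w,x,v)=w\,\kappa\Big(\frac{v_1}{\sigma_1^2}\Big)+(1-w)\,\kappa\Big(\frac{v_2}{\sigma_2^2}\Big)+\Gamma_P(w,1-w).
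$$
Thus $F_P(w,v)$ is the large-deviation cost under $P$ of observing equal means and variances $v$ when arm 1 receives a fraction $w$ of the draws. It is continuous in $(w,v)$ and concave in $w$. For a target $E$, the set
$$
W_E(v)=\big\{w\in[0,1]:\ F_P(w,v)\ge E(P)\ \text{ for all }P\in\mathcal P\big\}
$$
is therefore a compact interval, possibly empty.

We use the data-processing inequality in the following form. For laws $\mathbb M,\mathbb P$ and an event $\mathcal A$,
$$
\mathrm{KL}(\mathbb M\|\mathbb P)\ge\mathbb M(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}-\log2. \tag{1}
$$
The next lemma is the standard change of measure (Kaufmann et al., 2016; Komiyama et al., 2022; Degenne, 2023), applied near a tie as in Wang et al. (2024).

**Lemma 2.1.** *Fix a consistent strategy, $x\in\mathbb R$, $v\in I^2$ and an arm $j$. There is $w\in[0,1]$ such that $r(P)\le D_P(w,x,v)$ for every $P$ with $a^\star(P)\ne j$.*

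*Proof.* Let $Q^\delta\in\mathcal P$ have variances $v$, mean $x+\delta$ on arm $j$, and mean $x$ on the other arm, where $\delta>0$. Choose a subsequence of budgets along which $\mathbb E_{Q^\delta}[N_1]/T$ converges to some $w_\delta$. The chain rule gives
$$
\mathrm{KL}(\mathbb P_{Q^\delta}\|\mathbb P_P)=\sum_a\mathbb E_{Q^\delta}[N_a]\,\mathrm{KL}(Q^\delta_a\|P_a).
$$
Apply (1) to $\{\widehat a_T=j\}$, whose probability under $Q^\delta$ tends to one. For every $P$ with $a^\star(P)\ne j$, we get
$$
r(P)\le w_\delta\,\mathrm{KL}(Q^\delta_1\|P_1)+(1-w_\delta)\,\mathrm{KL}(Q^\delta_2\|P_2).
$$
Take $w$ to be a limit point of $w_\delta$ as $\delta\to0$. ∎

**Theorem 2.2 (Lower bound).** *Suppose a consistent strategy attains an invariant target $E$. Then $W_E(v)\ne\emptyset$ for every $v\in I^2$, and for every $P\in\mathcal P$,*
$$
r(P)\le\overline E(P):=\inf_{v\in I^2}\ \max_{w\in W_E(v)}F_P(w,v).
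$$

*Proof.* Fix $x,v,j$, and take $w$ from Lemma 2.1. Given any $P'\in\mathcal P$, consider the instances with the same $(|\Delta|,\sigma_1,\sigma_2)$ whose best arm is not $j$. They are translates of one another, so one of them, $P''$, satisfies $D_{P''}(w,x,v)=F_{P'}(w,v)$. Then
$$
E(P')=E(P'')\le r(P'')\le F_{P'}(w,v).
$$
Hence $w\in W_E(v)$.

Now fix $P$ and take $j\ne a^\star(P)$. We have shown that $r(P)\le\max_{w\in W_E(v)}D_P(w,x,v)$ for all $x$ and $v$. The function $D_P$ is affine in $w$ and convex and continuous in $x$, and $W_E(v)$ is a compact interval. By the minimax theorem (Sion, 1958), the infimum over $x$ of the right side is $\max_{w\in W_E(v)}F_P(w,v)$. ∎

## 3 The DVT-SA Strategy

Our strategy combines a sampling rule called *Delayed Variance Tracking (DVT)* with the *Sample Average (SA)* recommendation.

### 3.1 Target Allocation Ratio

The strategy takes as input an *allocation rule*, which is a Borel function $\omega:I^2\to[0,1]$. The value $\omega(v)$ is the intended share of arm 1 when the observed variances are $v$. We associate with $\omega$ the invariant target
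$$
E_\omega(P)=\inf_{v\in I^2}F_P(\omega(v),v).
$$
The main example is the *clipped Neyman rule*. For $\alpha\in(0,1/2]$, it is
$$
\omega_\alpha(v)=\min\{\max\{q(v),\alpha\},1-\alpha\},\qquad q(v)=\frac{\sqrt{v_1}}{\sqrt{v_1}+\sqrt{v_2}}.
$$

### 3.2 Sampling Rule with Delayed Variance Tracking (DVT)

A rule that plugs running variance estimates into $\omega$ can overshoot, because draws cannot be undone when the estimates move. We avoid this by charging draws to the allocation only after their variance has been observed. Each batch gives its arm some *credit*, and credit is then spent in the proportions prescribed by $\omega$. This device is adapted from the delayed optimal tracking of Komiyama et al. (2022).

> **Algorithm 1: DVT sampling rule**
>
> Set the credits $c_1=c_2=0$. In stage $k=1,2,\dots$:
>
> 1. Let $B_k$ be the arm of smallest index whose credit is zero.
> 2. Draw $B_k$ exactly $k+1$ times; call these draws batch $k$. Then draw the other arm once.
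> 3. Compute the unbiased sample variance of batch $k$, and let $v_{B_k}$ be the nearest point of $I$. Set $c_{B_k}=k$.
> 4. If $k\ge2$, put $w_{k,1}=\omega(v_1,v_2)$, $w_{k,2}=1-w_{k,1}$ and
> $$\tau_k=\min\{c_a/w_{k,a}:\ w_{k,a}>0\}.$$
> Subtract $\tau_kw_{k,a}$ from $c_a$ for $a=1,2$.

At least one credit is zero at the end of every stage, so the rule is well defined. It does not use $T$, and it may be stopped in the middle of a stage.

### 3.3 Recommendation Rule with the Sample Average (SA)

After round $T$, we recommend the arm with the larger average over all its observed rewards. If the averages tie or one is undefined, we recommend arm 1.

## 4 Misidentification Probability and Asymptotic Optimality

The following bound is proved in Section 5.

**Theorem 4.1 (Upper bound of the DVT-SA strategy).** *For every allocation rule $\omega$, the DVT-SA strategy is consistent. For every $P\in\mathcal P$ and every $T\ge1$,*
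$$
\mathbb P_P\big(\widehat a_T\ne a^\star(P)\big)\le\exp\Big(-(T-7\sqrt T)\,E_\omega(P)+\sqrt T\log T\Big).
$$
*In particular, the strategy attains $E_\omega$.*

Together with Theorem 2.2, this gives our main result.

**Theorem 4.2 (Attainable exponents).** *For an invariant target $E$, the following are equivalent.*

1. *Some consistent strategy attains $E$.*
2. *$W_E(v)\ne\emptyset$ for every $v\in I^2$.*
3. *$E\le E_\omega$ for some allocation rule $\omega$.*
4. *Some DVT-SA strategy attains $E$.*

*Consequently, if $G$ is an invariant target that is not identically zero, the largest $R$ for which $RG$ is attainable is*
$$
R^*(G)=\inf_{v\in I^2}\ \max_{w\in[0,1]}\ \inf_{P:\,G(P)>0}\frac{F_P(w,v)}{G(P)}. \tag{2}
$$

*Proof.* Theorem 2.2 gives 1⇒2, Theorem 4.1 gives 3⇒4, and 4⇒1 is immediate.

For 2⇒3, the set $\{(v,w):w\in W_E(v)\}$ is closed in $I^2\times[0,1]$. Hence $\omega(v)=\min W_E(v)$ is lower semicontinuous, and so Borel. It satisfies $E_\omega\ge E$ by the definition of $W_E$.

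Formula (2) is condition 2 for $E=RG$. The maximum in (2) exists because the inner infimum is upper semicontinuous in $w$. ∎

Thus, for invariant targets, neither knowledge of the budget nor allocation based on the observed gap improves the exponent. Nor is any estimator other than the sample average needed.

We call an attainable target $E$ *admissible* if every consistent strategy that attains $E$ has $r=E$ on all of $\mathcal P$. The competing strategies need not have invariant exponents.

**Theorem 4.3 (Admissible exponents).** *Let $E$ be invariant and attainable.*

*(a) For each $P$, the largest value of $r(P)$ among consistent strategies attaining $E$ is $\overline E(P)$, and a DVT-SA strategy achieves it.*

*(b) $E$ is admissible if and only if $\overline E=E$.*

*(c) There is an allocation rule $\omega$ such that $E_\omega\ge E$ and $E_\omega$ is admissible.*

*Proof.* (a) The upper bound is Theorem 2.2. Note that $\overline E\ge E$. Let $E^P$ equal $\overline E(P)$ on the instances with the same $(|\Delta|,\sigma_1,\sigma_2)$ as $P$, and equal $E$ elsewhere. A maximizer of $F_P(\cdot,v)$ over $W_E(v)$ belongs to $W_{E^P}(v)$. By Theorem 4.2, a DVT-SA strategy attains $E^P$.

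(b) This follows from (a).

(c) Consider a chain of attainable invariant targets above $E$. Its pointwise supremum $E'$ is at most $\Gamma^*$. Each $W_{E'}(v)$ is an intersection of nested nonempty compact sets, so $E'$ is attainable. By Zorn's lemma, there is a maximal attainable invariant target $E''\ge E$. Maximality and Theorem 4.2 give $E''=E_\omega$ for some $\omega$. Maximality and the construction in (a) give $\overline{E''}=E''$. ∎

**Corollary 4.4 (Clipped Neyman allocation).** *For every $I$ and every $\alpha\in(0,1/2]$, the exponent $E_{\omega_\alpha}$ is admissible.*

*Proof.* Let $E=E_{\omega_\alpha}$, $v\in I^2$ and $w\in W_E(v)$. By Theorem 4.3(b), it suffices to show that $w=\omega_\alpha(v)$.

First take $P$ with $\sigma_1=\sigma_2=\sigma$. Then
$$
F_P(w,v)\ge E(P)\ge\frac{\alpha(1-\alpha)\Delta^2}{2\sigma^2}.
$$
Dividing by $\Delta^2$ and letting $\Delta\to\infty$ gives $w(1-w)\ge\alpha(1-\alpha)$. Hence $w\in[\alpha,1-\alpha]$.

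Next take $P$ with variances $v$, and put $g(u)=\Gamma_P(u,1-u)/\Delta^2$, which does not depend on $\Delta$. For $v'$ outside any given neighborhood of $v$, the value $F_P(\omega_\alpha(v'),v')$ is at least $\alpha\sum_a\kappa(v'_a/v_a)$, which is bounded away from zero. By the continuity of $\omega_\alpha$,
$$
\lim_{\Delta\to0}E(P)/\Delta^2=g(\omega_\alpha(v)). \tag{3}
$$
Since $\Delta^2g(w)=F_P(w,v)\ge E(P)$, we get $g(w)\ge g(\omega_\alpha(v))$. The function $g$ increases strictly up to $q(v)$ and decreases strictly afterwards. Its unique maximizer on $[\alpha,1-\alpha]$ is therefore $\omega_\alpha(v)$. ∎

If $I$ is compact and $\alpha$ is small, then $\omega_\alpha=q$, and (3) says that $E_{\omega_\alpha}=\Gamma^*-o(\Delta^2)$. This is the local optimality considered by Kato (2023). Corollary 4.4 adds that this exponent cannot be raised at any instance without being lowered at another.

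Formula (2) also measures the cost of unknown variances when no bounds on them are available.

**Corollary 4.5 (Price of unknown variances).** *Let $I=(0,\infty)$ and $G_S(P)=\Gamma^*(P)\,\mathbb 1[\,|\Delta|\le S(\sigma_1+\sigma_2)\,]$. As $S\to0$,*
$$
R^*(G_S)=1-(1+o(1))\frac{S^2}{2\log(1/S)}.
$$
*DVT-SA strategies with clipped Neyman rules achieve this expansion.*

*Proof.* Put $d=S^2/2$, $\ell=\log(1/d)$ and $h=2d/\ell$. We show that $1-R^*(G_S)\sim h$.

Write $p=\sigma_1/(\sigma_1+\sigma_2)$, $q=q(v)$ and $\xi=\operatorname{logit}p-\operatorname{logit}q$. Define
$$
L(w,p)=\frac{(p-w)^2}{(p-w)^2+w(1-w)},\qquad J(w,\xi)=w\xi+\tfrac12\log\big(1-w+we^{-2\xi}\big).
$$
Then $\Gamma_P(w,1-w)=(1-L(w,p))\Gamma^*(P)$. Minimizing the sum of the two $\kappa$ terms of $F_P$ over the common scale of $(\sigma_1,\sigma_2)$ gives $J(w,\xi)$. Hence (2) becomes
$$
1-R^*(G_S)=\sup_{q\in(0,1)}\ \min_{w\in[0,1]}\ \sup_{p\in(0,1)}\big\{L(w,p)-J(w,\xi)/d\big\}. \tag{4}
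$$
Fix $\eta\in(0,1/2)$, and let $d$ be small.

*Lower bound on (4).* Take $q=\eta h$. If $w\ge(1-\eta)h$, take $p=q$. Then $J=0$, and since $L(\cdot,q)$ increases on $[q,1]$,
$$
L(w,q)\ge(1+o(1))\frac{(1-2\eta)^2}{1-\eta}\,h.
$$
If $w<(1-\eta)h$, take $p=\sqrt d$. Then $L=1-o(1)$ and $\xi=(1+o(1))\ell/2$, so $J\le w\xi\le(1-\eta+o(1))d$. Thus $L-J/d\ge\eta-o(1)>h$.

*Upper bound on (4).* Take $\alpha=(1+\eta)h$ and $w=\omega_\alpha(v)$. By symmetry, assume $q\le1/2$, so that $w=\max\{q,\alpha\}\le1/2$.

The function $J(w,\cdot)$ and its derivative vanish at zero, and its second derivative is at least $2w(1-w)e^{-2|\xi|}$. Also $\log(1-w)\ge-2w$. With $c_0=e^{-2}/2$, these facts give
$$
J(w,\xi)\ge c_0w\min\{1,\xi^2\},\qquad J(w,\xi)\ge w(\xi-1).
$$
Put $y=\operatorname{logit}p-\operatorname{logit}w$. Then $y\le\xi$, with equality if $w=q$, and
$$
L(w,p)\le\frac{(p-w)^2}{w(1-w)}=\frac{w(1-w)(e^y-1)^2}{(1-w+we^y)^2}\le\frac{w}{1-w}\,e^{2\max\{y,0\}}\min\{1,y^2\}.
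$$
Let $y_0=\frac12\log(c_0/(2d))$. Three cases cover all possibilities.

- If $y\le0$ and $w=\alpha$, then $L\le\alpha/(1-\alpha)$.
- If $y\le y_0$, and either $y>0$ or $w=q$, then $|y|\le|\xi|$. Hence $L\le(c_0/d)\,w\min\{1,\xi^2\}\le J/d$.
- If $y>y_0$, then $J\ge\alpha(y_0-1)\ge d$ for small $d$. Hence $L\le1\le J/d$.

So (4) is at most $\alpha/(1-\alpha)$. Letting $\eta\to0$ completes the proof. ∎

## 5 Proof of Theorem 4.1

The bound is trivial for $T\le49$, so assume $T\ge50$. Fix $P$, and write the reward in round $t$ as $\mu_{A_t}+\sigma_{A_t}Z_t$, where the $Z_t$ are independent standard normal variables.

Stage $k$ lasts $k+2$ rounds. The rounds that form each batch are therefore deterministic, and so is the number $n\ge2$ of stages completed by round $T$. Let $U_k$ be the unbiased sample variance of the $Z_t$ in batch $k$. The $U_k$ are independent, $kU_k\sim\chi^2_k$, and the sample variance of the rewards in batch $k$ is $\sigma_{B_k}^2U_k$. Let $v^k$ be the pair $(v_1,v_2)$ used in step 4 of stage $k$.

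### Step 1: Accounting for the Credits

**Lemma 5.1.** *Almost surely,*
$$
\sum_{k=2}^n\tau_kw_{k,a}\le N_a\quad(a=1,2), \tag{5}
$$
$$
\sum_{k=2}^n\tau_k\sum_aw_{k,a}\,\kappa(v_a^k/\sigma_a^2)\le\sum_{k=1}^nk\,\kappa(U_k), \tag{6}
$$
$$
\sum_{k=2}^n\tau_k\ge T-6\sqrt T,\qquad n\le\sqrt{2T}. \tag{7}
$$

*Proof.* The left side of (5) is the credit spent by arm $a$. It is at most the credit received by that arm, which is at most $N_a$.

Batch $i$ supplies $i$ units of credit. Arm $B_i$ receives no new batch until they are all spent. While they are being spent, $v_{B_i}$ is the projection of $\sigma_{B_i}^2U_i$ onto $I$, which lies between $\sigma_{B_i}^2U_i$ and $\sigma_{B_i}^2$. Hence $\kappa(v_{B_i}/\sigma_{B_i}^2)\le\kappa(U_i)$. Summing over batches gives (6).

After stage $n$, one credit is zero and the other is at most $n$. The total credit spent is therefore
$$
\sum_{k=2}^n\tau_k\ge\frac{n(n+1)}2-n=\frac{n(n-1)}2.
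$$
The first $n$ stages take $n(n+5)/2$ rounds, so $(n+1)^2\le n(n+5)\le2T$. Since stage $n+1$ is incomplete,
$$
T\le\frac{(n+1)(n+6)}2-1=\frac{n(n-1)}2+4n+2\le\frac{n(n-1)}2+6\sqrt T.
$$
This proves (7). ∎

### Step 2: A Pathwise Bound on the Quality of the Allocation

By (5) and the monotonicity, superadditivity and homogeneity of $\Gamma_P$,
$$
\Gamma_P(N_1,N_2)\ge\sum_{k=2}^n\tau_k\,\Gamma_P(w_{k,1},w_{k,2}).
$$
Since $w_{k,1}=\omega(v^k)$, the definition of $E_\omega$ gives
$$
\Gamma_P(w_{k,1},w_{k,2})\ge E_\omega(P)-\sum_aw_{k,a}\,\kappa(v^k_a/\sigma_a^2).
$$
Using (6) and (7), we obtain
$$
\Gamma_P(N_1,N_2)\ge(T-6\sqrt T)E_\omega(P)-\sum_{k=1}^nk\,\kappa(U_k). \tag{8}
$$

### Step 3: The Conditional Law of the Sample Averages

The arms $A_1,\dots,A_T$ are functions of $U=(U_1,\dots,U_n)$. A Gaussian sample mean is independent of its sample variance. Hence $U$ is independent of the collection consisting of the sums of $Z_t$ over batches $1,\dots,n$ and all remaining $Z_t$.

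Each batch belongs to a single arm. Given $U$, the difference of the two sample averages therefore has law $\mathcal N(\Delta,\sigma_1^2/N_1+\sigma_2^2/N_2)$. The Gaussian tail bound gives
$$
\mathbb P_P\big(\widehat a_T\ne a^\star(P)\mid U\big)\le\exp\big(-\Gamma_P(N_1,N_2)\big). \tag{9}
$$
Both arms are drawn in every stage, so $N_a\ge n\to\infty$. This proves consistency.

### Step 4: An Exponential Moment of the Sample Variance

**Lemma 5.2.** *For $\varepsilon\in(0,1)$ and $k\ge1$, we have $\mathbb E\exp\big((1-\varepsilon)k\,\kappa(U_k)\big)\le1/\varepsilon$.*

*Proof.* The variable $\log U_k$ has density proportional to $e^{-k\phi(y)}$, where $\phi(y)=\kappa(e^y)$. Since $\phi$ is convex and $\phi(0)=0$, we have $\varepsilon\phi(y)\ge\phi(\varepsilon y)$. The expectation is therefore
$$
\frac{\int e^{-\varepsilon k\phi(y)}\,dy}{\int e^{-k\phi(y)}\,dy}\le\frac{\int e^{-k\phi(\varepsilon y)}\,dy}{\int e^{-k\phi(y)}\,dy}=\frac1\varepsilon.\qquad∎
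$$

### Step 5: Final Step of the Proof

Since $\Gamma_P\ge0$, the right side of (9) is at most $\exp(-(1-\varepsilon)\Gamma_P(N_1,N_2))$. By (8), the independence of the $U_k$ and Lemma 5.2,
$$
\mathbb P_P\big(\widehat a_T\ne a^\star(P)\big)\le\varepsilon^{-n}\exp\big(-(1-\varepsilon)(T-6\sqrt T)E_\omega(P)\big).
$$
Take $\varepsilon=T^{-1/2}$. Then $(1-\varepsilon)(T-6\sqrt T)\ge T-7\sqrt T$ and $n\log(1/\varepsilon)\le\sqrt T\log T$. ∎

## 6 Discussion

We now allow targets to depend on which arm is best. The lower bounds below use reference laws that change during the experiment. The following lemma holds for any number of Gaussian arms.

**Lemma 6.1.** *Fix an instance $P$, a finite set of Gaussian distributions, and $c>0$. Under a law $\mathbb M$, let the reward in round $t$ be drawn from a member $M_t$ of this set, chosen as a function of the past and of $A_t$. Let $\mathcal A$ be an event determined by the first $T$ rounds and the strategy's randomness. Suppose that $\mathbb M(\mathcal A)\ge cT^{-2}$ and that $\sum_{t\le T}\mathrm{KL}(M_t\|P_{A_t})\le\beta T$ on $\mathcal A$. Then*
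$$
\mathbb P_P(\mathcal A)\ge\exp(-\beta T-o(T)),
$$
*where $o(T)$ depends only on $P$, the finite set and $c$.*

*Proof.* Let $\Lambda=\log(d\mathbb M/d\mathbb P_P)$ on the first $T$ rounds. Under $\mathbb M$, the difference $\Lambda-\sum_t\mathrm{KL}(M_t\|P_{A_t})$ is a sum of martingale differences with uniformly bounded sixth moments. By Burkholder's inequality, its sixth moment is $O(T^3)$. It therefore exceeds $T^{0.9}$ with probability $O(T^{-2.4})$. For large $T$,
$$
\mathbb P_P(\mathcal A)=\mathbb E_{\mathbb M}\big[e^{-\Lambda}\mathbb 1_{\mathcal A}\big]\ge\tfrac c2T^{-2}\exp(-\beta T-T^{0.9}).\qquad∎
$$

### 6.1 Anytime Strategies

For anytime strategies, our characterization needs only shift invariance.

**Theorem 6.2.** *A strictly positive shift-invariant target $E$ is attained by an anytime strategy if and only if $W_E(v)\ne\emptyset$ for every $v\in I^2$.*

*Proof.* The implications 2⇒3⇒4 of Theorem 4.2 do not use invariance, so the condition is sufficient.

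For necessity, fix $v$ and $\delta>0$. Let $Q^1,Q^2$ have variances $v$ and means $(\delta,0)$ and $(0,\delta)$, respectively. Under $\mathbb M_n$, rewards come from $Q^1$ in the first $n$ rounds and from $Q^2$ afterwards.

By consistency, $\mathbb M_n(\widehat a_n=1)\to1$. Moreover, $\mathrm{KL}(\mathbb M_n\|\mathbb P_{Q^2})\le nD$, where $D=\max_a\mathrm{KL}(Q^1_a\|Q^2_a)$. Choose an integer $C>1$ with $CE(Q^2)>3D$. By (1), $\mathbb M_n(\widehat a_{Cn}=1)\le1/3$ for large $n$.

With probability at least $1/2$, the recommendation therefore changes from 1 to 2 between rounds $n$ and $Cn$. By the pigeonhole principle, there are $T_n\in(n,Cn]$ and $w_n\in[0,1]$ such that
$$
\mathcal A_n=\big\{\widehat a_{T_n-1}=1,\ \widehat a_{T_n}=2,\ \text{arm 1 has }w_nT_n\text{ draws by round }T_n\big\}
$$
has $\mathbb M_n$-probability at least $c/n^2$, for a constant $c>0$.

For every $P$, the event $\mathcal A_n$ implies an error at budget $T_n-1$ or at budget $T_n$. Let $w^\delta$ be a limit point of $w_n$. Lemma 6.1 gives, for every $P\in\mathcal P$,
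$$
E(P)\le w^\delta\max_i\mathrm{KL}(Q^i_1\|P_1)+(1-w^\delta)\max_i\mathrm{KL}(Q^i_2\|P_2).
$$
A limit point $w$ of $w^\delta$ as $\delta\to0$ satisfies $E(P)\le D_P(w,0,v)$ for all $P$. Minimizing over translates of $P$ gives $w\in W_E(v)$. ∎

### 6.2 Necessity of the Invariance

We say that $E$ satisfies the *one-shot condition* if the following holds. For every tuple $Q$ of arm distributions from the Gaussian family under consideration, there are an arm $j$ and a probability vector $(w_a)$ with
$$
E(P)\le\sum_aw_a\,\mathrm{KL}(Q_a\|P_a)\quad\text{whenever }a^\star(P)\ne j.
$$
This is the condition $R^{\mathrm{go}}\ge1$ of Komiyama et al. (2022) for the complexity measure $1/E$.

For two arms, a strictly positive $E$ satisfying this condition obeys $E\le\Gamma^*$. Indeed, positivity forces $j=a^\star(Q)$ for $Q\in\mathcal P$. Give $Q$ the variances of $P$ and the opposite best arm, and let both its means tend to $(\sigma_2\mu_1+\sigma_1\mu_2)/(\sigma_1+\sigma_2)$. Both divergences then tend to $\Gamma^*(P)$.

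Alternating between the arms is an anytime strategy with exponent $\Delta^2/(4\sigma_1^2+4\sigma_2^2)\ge\Gamma^*/2$. Anytime strategies, general strategies and the one-shot condition thus differ by at most a factor of two. Each of the two gaps can come arbitrarily close to this factor.

**Theorem 6.3.** *Let $I=(0,\infty)$ and $\varepsilon\in(0,1/4)$.*

*(a) There is a strictly positive, shift-invariant, attainable target $E$ such that no anytime strategy attains $RE$ with $R>1/(2-4\varepsilon)$.*

*(b) There is a strictly positive, shift-invariant target $E$ satisfying the one-shot condition such that no strategy attains $RE$ with $R>1/(2-2\varepsilon)$.*

*Proof.* Write $b=a^\star(P)$, and let $o$ be the other arm.

(a) Draw each arm $\lfloor\varepsilon T\rfloor$ times, obtaining averages $X_1,X_2$. Let $j$ be the leader. Spend the remaining rounds on the other arm, and recommend it if and only if the average of these new rewards exceeds $X_j+1$.

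Let $X_a'$ be the second-stage average that arm $a$ would produce. An error implies
$$
\{X'_o-X_o>1\}\quad\text{or}\quad\{X_o\ge X_b\}\cap\{X'_b-X_o\le1\}.
$$
With $\varepsilon'=1-2\varepsilon$, Gaussian tail bounds show that the strategy attains
$$
E(P)=\min\left\{\frac1{2\sigma_o^2(1/\varepsilon+1/\varepsilon')},\ \max\left\{\frac{\varepsilon\Delta^2}{2(\sigma_1^2+\sigma_2^2)},\ \frac{(|\Delta|-1)_+^2}{2(\sigma_b^2/\varepsilon'+\sigma_o^2/\varepsilon)}\right\}\right\}.
$$
Suppose an anytime strategy attains $RE$ with $R>0$. For $v=(m^{-4},m^{-4})$, Theorem 6.2 provides $w\in W_{RE}(v)$. One arm has share at most $1/2$ under $w$. Make it the best arm of an instance $P$ with $|\Delta|=m$, $\sigma_b^2=1$ and $\sigma_o^2=m^{-4}$. Then
$$
RE(P)\le F_P(w,v)\le\log m+m^2/4.
$$
Since $E(P)\sim\varepsilon'm^2/2$ as $m\to\infty$, we get $R\le1/(2\varepsilon')$.

(b) Let
$$
E(P)=\frac{\Delta^2}{2\big(\sigma_b^2/(1-\varepsilon)+\sigma_o^2/\varepsilon\big)}.
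$$
Given $Q$, let $j$ be an arm with the larger mean, and give it weight $\varepsilon$. The Cauchy–Schwarz inequality verifies the one-shot condition.

Suppose a strategy attains $RE$. Put $\nu_0=\mathcal N(0,1)$, $\nu_1=\mathcal N(m^2,m^2)$ and $\nu_2=\mathcal N(m^6,m^6)$. For even $T$, let $\mathbb M$ be the law under which the first $T/2$ rewards of each arm come from $\nu_0$ and its later rewards come from $\nu_1$.

One of the four events $\{N_a\le T/2,\ \widehat a_T=j\}$ has $\mathbb M$-probability at least $1/4$. Pass to a subsequence of budgets on which $(a,j)$ is constant. By symmetry, assume $a=1$.

If $j=1$, the event is an error under $(\nu_0,\nu_1)$, and Lemma 6.1 gives
$$
R\,E(\nu_0,\nu_1)\le\tfrac12\mathrm{KL}(\nu_0\|\nu_1).
$$
If $j=2$, it is an error under $(\nu_2,\nu_0)$, and Lemma 6.1 gives
$$
R\,E(\nu_2,\nu_0)\le\tfrac12\mathrm{KL}(\nu_0\|\nu_2)+\tfrac12\mathrm{KL}(\nu_1\|\nu_0).
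$$
As $m\to\infty$, the two values of $E$ are asymptotic to $(1-\varepsilon)m^2/2$ and $(1-\varepsilon)m^6/2$. The two right sides are asymptotic to $m^2/4$ and $m^6/4$. One of the inequalities holds for each $m$, so $R\le1/(2-2\varepsilon)$. ∎

### 6.3 The One-Shot Bound in Multi-Armed Bandits

Komiyama et al. (2025, Theorem 2) show that the one-shot condition for $E$ makes $RE$ attainable for every $R<1/2$. This constant cannot be improved even for Gaussian arms with known unit variances.

**Proposition 6.4.** *Let $\delta\in(0,1/2)$, and consider $K\ge8/\delta^2$ Gaussian arms with unit variances. There is a strictly positive target $E$ satisfying the one-shot condition such that no strategy attains $RE$ with $R>(1+\delta)^2/(2-2\delta)$.*

*Proof.* For $x\in\mathbb R^K$, let $l$ be the first maximizer of $x_a$ over $a\ge2$. Let $j(x)=1$ if $x_1\ge x_l$, and $j(x)=l$ otherwise. Let $w(x)$ be uniform if $j(x)=1$ and $x_l\le\delta-1$. Otherwise, let $w(x)$ put $\delta/K$ on every arm and a further $(1-\delta)/2$ on each of arms $1$ and $l$. Define
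$$
E(\mu)=\inf_{x:\,j(x)\ne a^\star(\mu)}\ \sum_aw_a(x)\frac{(x_a-\mu_a)^2}2.
$$
This target satisfies the one-shot condition by construction. It is positive because all weights are at least $\delta/K$.

Let $\mu^0=(0,-1,\dots,-1)$ and $\lambda=(1,-1,\dots,-1)$. For $k\ge2$, let $\theta^k$ be $\mu^0$ with coordinate $k$ replaced by $\delta$. We claim that
$$
E(\lambda)\ge\frac{1-\delta}2,\qquad E(\theta^k)\ge\frac1{2K}.
$$
The first bound holds because $j(x)\ne1$ means $x_l>x_1$. For the second, take $x$ with $j(x)\ne k$. In the uniform case, arm $k$ contributes at least $1/(2K)$. Otherwise one of the following holds: $l=k$ and $x_1\ge x_k$; $l\ne k$ and $x_l>\delta-1$; or $l\ne k$ and $x_l>x_1$. In each case arms $1$ and $l$ contribute at least $\delta^2/16\ge1/(2K)$.

Suppose a strategy attains $RE$, and let $T$ be even. Under $\mathbb M_k$, the means are $\mu^0$ until arms $2,\dots,K$ have received $T/2$ draws in total, and then they switch to $\theta^k$. The law before the switch does not depend on $k$. Hence, for some $k$, the event $\mathcal A$ that arm $k$ receives at most $T/(2K-2)$ draws under the means $\mu^0$ has probability at least $1/(K-1)$.

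By consistency at $\mu^0$, the probability that no switch occurs and $\widehat a_T\ne1$ tends to zero. Along a subsequence of budgets with constant $k$, one of the following events therefore has $\mathbb M_k$-probability at least $1/(3K)$.

- The event $\mathcal A\cap\{\widehat a_T=1\}$. Lemma 6.1 with $P=\theta^k$ gives $R/(2K)\le(1+\delta)^2/(4K-4)$.
- The event that the switch occurs and $\widehat a_T\ne1$. Against $\lambda$, half of the rounds contribute no divergence, and each other round contributes at most $(1+\delta)^2/2$. Lemma 6.1 gives $R(1-\delta)/2\le(1+\delta)^2/4$.

Since $K/(K-1)\le1/(1-\delta)$, both cases give the stated bound. ∎

## 7 Related Work

### 7.1 Allocation with Unknown Variances

Sampling in proportion to standard deviations is due to Neyman (1934), and Glynn and Juneja (2004) study optimal fixed allocations through large deviations. Designs that exploit the independence of Gaussian sample means and variances, as our Step 3 does, go back to Stein (1945) and Robbins et al. (1967).

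The closest study is Kato (2023), which uses an augmented inverse probability weighting estimator and conjectures that sample averages would also be locally optimal. We show that sample averages suffice at all gaps under the DVT rule. We do not analyze them under the sampling rule of that study.

Li and Wan (2026) show that pure plug-in tracking can have exponent zero when variances are unknown. They also show that adding an equal-allocation pilot can improve on equal allocation at a given instance. Jourdan et al. (2023) treat unknown variances in the fixed-confidence setting.

### 7.2 On the Asymptotic Optimality in Fixed-Budget BAI

Qin (2022) asks whether fixed-budget BAI admits instance-wise optimal strategies. Degenne (2023) and Goldberger (2026) give negative answers for one-parameter models. Wang et al. (2024) and Imbens et al. (2025) study whether uniform sampling can be dominated.

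The minimax formulation and the delayed use of observations are due to Komiyama et al. (2022). What makes a one-stage formula exact here is that the delay can be applied to the variances alone, while the concavity of $\Gamma_P$ allows the means to be pooled without loss.

Khair and Komiyama (2026) obtain at least $11/12$ of the minimax rate for a common variance, with the sum of inverse squared gaps as the complexity measure. For finitely many simple hypotheses, Vijayan (2025) expresses the optimal exponent through a differential game and uses a numerical scheme to refute a conjecture of Komiyama et al. (2022).

## 8 Conclusion

For two Gaussian arms with unknown variances, we characterized the attainable and the admissible error exponents that depend on the absolute gap and the variances. All of them are attained by anytime strategies that allocate by sample variances and recommend by sample averages. When the target may depend on the sign of the gap, the value of knowing the budget and the looseness of the one-shot bound are each a factor of two in the worst case. We do not give a formula like (2) for such targets when the budget is known, nor for three or more arms.
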